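\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathrel{\ltimes}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\players}{\mathcal{P}}
\newcommand{\aut}[1]{\mathcal{#1}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\hist}{\mathsf{Hist}}
\newcommand{\Dev}{\mathsf{Dev}}
\newcommand{\True}{\mathsf{True}}
\newcommand{\outcome}[2]{\langle #1\rangle_{#2}}
\newcommand{\qacc}{q_{\mathrm{acc}}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\quit}{\mathsf{quit}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\exptime}{\ensuremath{\mathsf{EXPTIME}}}
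\newcommand{\pspace}{\ensuremath{\mathsf{PSPACE}}}

\title{A Short Proof of EXPTIME-Completeness for Subgame Perfect Equilibria
with $\omega$-Recognizable Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multiplayer graph games in which each player has finitely many
payoffs, each described by a deterministic parity automaton, and an arbitrary
preference relation over them. Bruy\`ere, Grandmont, Meunier, and Raskin showed
that the constrained existence problem for subgame perfect equilibria (SPEs) in
these games is \exptime-complete, with hardness for two players. We give a
shorter proof of this theorem. The upper bound comes from a Streett game with a
single winning rule, and the lower bound from a game whose proper subgames are
all trivially in equilibrium. The same arguments apply to Nash equilibria. For
SPEs with an unbounded number of players, we also lower from three to two the
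number of payoffs per player needed for hardness.
\end{abstract}

\section{Introduction}

\emph{Games on graphs} describe the ongoing interaction between the components
of a reactive system~\cite{GTW02}. When the components have goals of their own,
one looks for behaviors that none of them wishes to abandon. A \emph{Nash
equilibrium} (NE) has this stability at the start of the game. A \emph{subgame
perfect equilibrium} (SPE) has it after every history, so it cannot rest on a
punishment that the punishing player would rather not carry out.

Many kinds of goals can be treated together by letting automata describe the
preferences of the players~\cite{BFGR26,BGR25}. In the \emph{$\omega$-recognizable}
case, each player sorts the plays into finitely many $\omega$-regular classes,
called payoffs, and compares the classes by an arbitrary relation. Bruy\`ere,
Grandmont, Meunier, and Raskin~\cite{BGMR26} recently proved that, when the
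classes are given by deterministic parity automata, it is \exptime-complete to
decide whether some SPE meets a given threshold for each player.

\paragraph*{Contributions}
We give a simpler proof of their theorem, including hardness for two players
(Theorem~\ref{thm:main}). It imports two classical facts: a time bound for
solving Streett games~\cite{PP06}, and the \exptime-hardness of acceptance by
space-bounded alternating Turing machines~\cite{CKS81}.

For membership, \cite{BGMR26} uses a game between Prover and Challenger that
records an announced payoff profile, the last two deviating players, and a set
of earlier announcements. Its Emerson-Lei objective separates three scenarios,
according to how many players deviate infinitely often, and its correctness
proof goes through these scenarios. We replace all this information by a set of
\emph{claims} of one form: ``from here on, if nobody except possibly player~$i$
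deviates, the payoff is not~$p$''. A claim lapses when somebody else deviates,
and Prover must honor the claims that never lapse. This is a Streett condition,
and the correctness proof needs no case distinction.

For hardness, the players of~\cite{BGMR26} write down a whole configuration of
the machine at each step, and each of them may then accuse the other of
cheating. Equilibrium has to be verified after honest and dishonest histories.
In our reduction, Eve declares only the scanned symbol, and Adam checks one
cell, once, at the end. Adam may also quit at the first move, and the only
preferences in the game compare quitting with other payoffs. Hence there is
nothing to verify in the proper subgames.

Both arguments also work for NEs. A variant of the reduction, with an unbounded
number of players, gives hardness for SPEs with two payoffs per player
(Theorem~\ref{thm:two-payoffs}), where \cite{BGMR26} uses three.

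\paragraph*{Related Work}
The closest work is~\cite{BGMR26}, which contains the only earlier proof of the
theorem that we know. The idea of letting Prover propose moves that Challenger
may overrule is taken from there, where it is traced to Meunier's
thesis~\cite{Meunier16}. It also appears in the negotiation games of Brice,
Raskin, and van den Bogaard~\cite{BRB21}. For parity objectives given on the
arena, SPEs were decided with tree automata by Ummels~\cite{Ummels06}, see
also~\cite{GU08}. Our sets of claims are in the spirit of the sets of
obligations used to remove alternation from tree automata~\cite{MS95}. We use no
theorem on tree automata: a claim keeps its identity along a play, so a plain
set is enough to track the obligations.

Simulating an alternating machine by having one player declare the scanned
symbol, while the opponent checks a single cell, is due to Chatterjee, Doyen,
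Henzinger, and Raskin~\cite[Section~5]{CDHR07}. They hide the checked cell by
imperfect information, whereas we postpone its choice. One sink per cell and one
referee per cell are both used in~\cite{BGMR26}. An initial choice between a
sink and a simulation is used in~\cite{BGR25} to prove hardness of NE checking.

\paragraph*{Structure of the Paper}
Section~\ref{sec:prelim} fixes the definitions and states the results.
Sections~\ref{sec:membership} and~\ref{sec:hardness} prove the upper and lower
bounds of the main theorem in full, and Section~\ref{sec:conclusion} concludes.
The two appendices treat NEs and games with two payoffs per player.

\section{Preliminaries}
\label{sec:prelim}

We work in the model of~\cite{BGMR26}.

\paragraph*{Arenas and Games}
An \emph{arena} consists of a finite directed graph $(V,E)$ in which every
vertex has a successor, a finite set $\players$ of players, and a partition
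$(V_i)_{i\in\players}$ of $V$. Player~$i$ \emph{owns} the vertices of $V_i$.
\emph{Plays} are infinite paths, \emph{histories} are nonempty finite paths, and
$\hist(v_0)$ is the set of histories that start in $v_0$. A \emph{sink} is a
vertex whose only successor is itself.

A \emph{regular-payoff game} (RP game) $\game$ is an arena together with, for
each player~$i$, a finite set $P_i$ of \emph{payoffs}, a function
$\pay_i\colon V^\omega\to P_i$, and an arbitrary \emph{preference relation}
${\R_i}\subseteq P_i\times P_i$. We read $p\R_i p'$ as ``player~$i$ prefers $p'$
to $p$''. After renaming, the sets $P_i$ are pairwise disjoint, and we call
their union $P$. For $p\in P_i$, the language $L_p=\pay_i^{-1}(p)$ is given in
the input by a deterministic parity automaton (DPW) $\aut{A}_p$ with state set
$Q_p$. Each state of a DPW has an integer priority, and a word is accepted when
the largest priority seen infinitely often on its run is even. Deterministic
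B\"uchi automata (DBWs) are the DPWs with priorities $1$ and $2$.

\paragraph*{Strategies, Nash and Subgame Perfect Equilibria}
Fix an initial vertex $v_0$. A \emph{strategy} of player~$i$ selects a successor
of the last vertex of each history of $\hist(v_0)$ that ends in $V_i$. We view a
\emph{profile}, that is, one strategy per player, as a single function
$\sigma\colon\hist(v_0)\to V$.

Assume $0\notin\players$ and put $V_0=\varnothing$. For
$i\in\players\cup\{0\}$ and $h=\pi_0\dots\pi_m\in\hist(v_0)$, let $\Dev_i(h)$ be
the set of plays $\pi=\pi_0\pi_1\dots$ that extend $h$ and satisfy
\begin{equation}\label{eq:dev}
  \pi_{j+1}=\sigma(\pi_0\dots\pi_j)\quad\text{or}\quad \pi_j\in V_i,
  \qquad\text{for all } j\ge m.
\end{equation}
The set $\Dev_0(h)$ contains a single play, the \emph{outcome}
$\outcome{\sigma}{h}$ of $\sigma$ after $h$. For $i\in\players$, the set
$\Dev_i(h)$ consists of the plays that player~$i$ can obtain after $h$ with some
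strategy, while the other players follow $\sigma$.

The profile $\sigma$ is an \emph{equilibrium at $h$} if there are no
$i\in\players$ and $\pi\in\Dev_i(h)$ with
$\pay_i(\outcome{\sigma}{h})\R_i\pay_i(\pi)$. It is an \emph{NE} if it is an
equilibrium at $v_0$, and an \emph{SPE} if it is an equilibrium at every
$h\in\hist(v_0)$.

\paragraph*{Studied Problems and Results}
An instance of the \emph{constrained SPE existence problem} consists of an RP
game, a vertex $v_0$, and a threshold $d_i\in P_i$ for each player. A payoff
$p\in P_i$ is \emph{allowed} if $p=d_i$ or $d_i\R_i p$. A profile $\sigma$
\emph{meets the constraint} if $\pay_i(\outcome{\sigma}{v_0})$ is allowed for
every~$i$. The question is whether some SPE meets the constraint. The problem for
NEs is defined in the same way.

\begin{theorem}[{\cite[Theorem~4]{BGMR26}}]\label{thm:main}
For RP games, the constrained SPE existence problem is \exptime-complete. The
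lower bound holds with two players.
\end{theorem}

This follows from Propositions~\ref{prop:membership} and~\ref{prop:hardness}.
Appendix~\ref{app:ne} derives the same statement for NEs, and
Appendix~\ref{app:two} proves the following strengthening
of~\cite[Theorem~5]{BGMR26}.

\begin{theorem}\label{thm:two-payoffs}
When the number of players is part of the input, the constrained SPE existence
problem remains \exptime-complete for RP games in which every player has two
payoffs, both given by DBWs, and prefers one of them to the other.
\end{theorem}

\section{EXPTIME-Membership}
\label{sec:membership}

\begin{proposition}\label{prop:membership}
For RP games, the constrained SPE existence problem can be solved in time
$2^{O(N^2)}$, where $N$ is the size of the instance.
\end{proposition}

We first restate the problem. A \emph{claim} is a pair $(0,p)$ with $p\in P$, or
a pair $(i,p)$ with $i\in\players$ and $p\in P_i$. Thus there are $2|P|$ claims.
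Given a profile $\sigma$, the claim $(i,p)$ is \emph{true at $h$} if
$\Dev_i(h)\cap L_p=\varnothing$. We write $\True(h)$ for the set of claims true
at $h$. A set $K$ of claims is a \emph{cover} if
\[
  (0,p)\in K \quad\text{or}\quad (i,p')\in K,
  \qquad\text{whenever } i\in\players \text{ and } p\R_i p'.
\]
Every superset of a cover is a cover. Finally, let
$K_0=\{(0,p)\mid p\in P \text{ is not allowed}\}$.

\begin{lemma}\label{lem:claims}
A profile is an equilibrium at $h$ if and only if $\True(h)$ is a cover. It
meets the constraint if and only if $K_0\subseteq\True(v_0)$.
\end{lemma}

\begin{proof}
The profile fails to be an equilibrium at $h$ exactly when, for some $i$ and
some $p\R_i p'$, the outcome after $h$ lies in $L_p$ and some play of
$\Dev_i(h)$ lies in $L_{p'}$. This says that $(0,p)$ and $(i,p')$ are both false
at $h$. Similarly, the constraint is violated exactly when the outcome after
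$v_0$ lies in $L_p$ for some $p$ that is not allowed.
\end{proof}

\subsection{Prover Game Definition}

In the \emph{Prover game}, Prover builds a profile and asserts claims about it,
while Challenger chooses the play on which the claims are tested.

\paragraph*{Arena}
Prover's states are the pairs $(v,K)$, where $v\in V$ and $K$ is a set of
claims, called \emph{pending}. The game starts in $(v_0,K_0)$. A round from
$(v,K)$ has two moves.
\begin{enumerate}
\item Prover chooses a successor $u$ of $v$ and a cover $K'\supseteq K$. This
leads to Challenger's state $(v,u,K')$.
\item Challenger chooses any successor $v'$ of $v$. This leads to Prover's state
\[
  \bigl(v',\ \{(i,p)\in K' \mid v'=u \text{ or } v\in V_i\}\bigr).
\]
\end{enumerate}
Prover can always move, since the set of all claims is a cover.

\paragraph*{Prover's Objective}
Let $(\pi_0,K_0),(\pi_1,K_1),\dots$ be the successive states of Prover, and let
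$\pi=\pi_0\pi_1\dots$ be the underlying play of $\game$. Prover wins if
\begin{equation}\label{eq:win}
  \pi\notin L_p \quad\text{for every claim $(i,p)$ that belongs to all but
  finitely many } K_j.
\end{equation}

\subsection{Correspondence with SPEs}

\begin{proposition}\label{prop:correspondence}
Some SPE meets the constraint if and only if Prover has a winning strategy.
\end{proposition}

\begin{proof}
Let $\sigma$ be an SPE that meets the constraint. When the vertices chosen so
far form the history $h$, Prover plays $u=\sigma(h)$ and $K'=\True(h)$, which is
a cover by Lemma~\ref{lem:claims}. This move is legal provided that the pending
claims are true at $h$, and we check this by induction. It holds at $v_0$ by
Lemma~\ref{lem:claims}. If $(i,p)\in\True(h)$ is still pending after Challenger
chooses $v'$, then $v'=\sigma(h)$ or $h$ ends in $V_i$. Hence
$\Dev_i(hv')\subseteq\Dev_i(h)$, and $(i,p)$ is true at $hv'$.

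To see that Prover wins, suppose that $(i,p)\in K_j$ for all $j\ge m$, and put
$h=\pi_0\dots\pi_m$. The claim is true at $h$. As it survives every later move
of Challenger, \eqref{eq:dev} holds, that is, $\pi\in\Dev_i(h)$. Therefore
$\pi\notin L_p$.

Conversely, fix a winning strategy of Prover. Each $h\in\hist(v_0)$ describes
exactly one sequence of choices of Challenger. Let $\sigma(h)$ and $K'(h)$ be
the successor and the cover with which Prover answers this sequence. This
defines a profile $\sigma$, and we show that $K'(h)\subseteq\True(h)$. Take
$(i,p)\in K'(h)$ and $\pi\in\Dev_i(h)$, and let Challenger choose the vertices
of $\pi$. After $h$, Challenger's moves never remove $(i,p)$,
by~\eqref{eq:dev}, and Prover's moves never remove any claim. So $(i,p)$ stays
pending forever, and $\pi\notin L_p$ by~\eqref{eq:win}. Hence $(i,p)$ is true
at~$h$.

It follows that every $\True(h)$ is a cover and that
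$K_0\subseteq K'(v_0)\subseteq\True(v_0)$. By Lemma~\ref{lem:claims}, $\sigma$
is an SPE that meets the constraint.
\end{proof}

\subsection{Solving the Prover Game}

A \emph{Streett game} is a two-player zero-sum game on a finite graph, with a
list of pairs $(F,G)$ of sets of states. The first player wins a play if, for
each pair, the play visits $F$ finitely often or $G$ infinitely often. Streett
games are a special case of the Emerson-Lei games used in~\cite{BGMR26}.

\begin{theorem}[\cite{PP06}]\label{thm:streett}
The winner of a Streett game with $s$ states, $t$ edges, and $k\ge1$ pairs can
be computed in time $O(t\,s^{k+1}\,k\,k!)$.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:membership}]
Add to the states of the Prover game the current state of each automaton
$\aut{A}_p$. The automata start in their initial states and read $v$ when
Challenger leaves $(v,u,K')$. They are deterministic, so the choices available
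to the two players are unchanged.

For each claim $(i,p)$ and each even priority $e$ of $\aut{A}_p$, define a pair
$(F,G)$ as follows. The set $F$ consists of Prover's states in which $\aut{A}_p$
has priority $e$. The set $G$ consists of Prover's states in which $\aut{A}_p$
has a priority larger than $e$, or in which $(i,p)$ is not pending. If $(i,p)$
is missing from infinitely many $K_j$, then all its pairs are satisfied.
Otherwise, its pairs together say that the largest priority seen infinitely
often by $\aut{A}_p$ is odd, that is, $\pi\notin L_p$. These pairs thus express
exactly~\eqref{eq:win}.

This Streett game has at most
$2\,|V|^2\,2^{2|P|}\prod_{p\in P}|Q_p|=2^{O(N)}$ states and at most
$2\sum_{p\in P}|Q_p|=O(N)$ pairs, and it can be built in time $2^{O(N)}$. We
conclude by Theorem~\ref{thm:streett} and
Proposition~\ref{prop:correspondence}.
\end{proof}

\section{EXPTIME-Hardness}
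\label{sec:hardness}

\begin{proposition}\label{prop:hardness}
For two-player RP games, the constrained SPE existence problem is
\exptime-hard. This holds even when the payoffs are given by DBWs and the
preference relations are strict partial orders.
\end{proposition}

An \emph{alternating Turing machine} $M$ has a state set
$Q=Q_\exists\uplus Q_\forall\uplus\{\qacc\}$, an initial state $q_0$, a tape
alphabet $\Gamma$, and a set $\delta$ of transitions. A transition
$(q,a,q',b,m)$ applies in state $q\ne\qacc$ when the head scans $a$. It enters
$q'$, writes $b$, and moves the head by $m\in\{-1,+1\}$. We assume that some
transition applies for every $q\ne\qacc$ and every $a$. On input
$w=w_1\dots w_n\in\Gamma^n$, with $n\ge1$, the tape consists of the $n$ cells
that hold $w$, and the head starts on cell~$1$. A move that would leave the tape
keeps the head in place. Transitions are chosen by player~$\exists$ in the
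states of $Q_\exists$ and by player~$\forall$ in those of $Q_\forall$. The
machine \emph{accepts} $w$ if $\exists$ has a strategy under which every
computation reaches $\qacc$.

Deciding whether a given $M$ accepts a given $w$ is \exptime-hard. This is the
theorem that alternating polynomial space equals \exptime~\cite{CKS81}, after
padding the input with blanks up to the space bound and making rejecting states
loop. We reduce from this problem.

\paragraph*{Arena and Plays}
The players are Eve and Adam. The main part of the arena, called the
\emph{simulation}, records the state $q$ and the head position
$\ell\in\{1,\dots,n\}$, but not the tape. One step of $M$ takes three edges
\[
  (q,\ell)\ \longrightarrow\ (q,\ell,a)\ \longrightarrow\ (\ell,t)\
  \longrightarrow\ (q',\ell').
\]
\begin{itemize}
\item At $(q,\ell)$, with $q\neq\qacc$, Eve \emph{declares} any symbol
$a\in\Gamma$.
\item At $(q,\ell,a)$, a transition $t=(q,a,q',b,m)\in\delta$ is chosen, by Eve
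if $q\in Q_\exists$ and by Adam if $q\in Q_\forall$.
\item The vertex $(\ell,t)$ belongs to Eve. Its only successor is $(q',\ell')$,
where $\ell'$ is the position of the head after the move $m$ from $\ell$.
\end{itemize}
The vertices $(\qacc,\ell)$ are called \emph{exits}. We add a vertex $v_0$ and
sinks $s_0,s_1,\dots,s_n$. Adam owns these new vertices and the exits. From the
initial vertex $v_0$, he either quits by moving to $s_0$, or starts the
simulation by moving to $(q_0,1)$. From an exit, he moves to any of
$s_1,\dots,s_n$. The move to $s_k$ is a request to check cell~$k$.

Cell $k$ is followed by a deterministic automaton $\aut{B}_k$ that reads
vertices. Its state set is $\Gamma\uplus\{\err\}$ and its initial state is
$w_k$. On a letter $(k,t)$, where $t$ scans $a$ and writes $b$, it goes from $a$
to $b$, and from every other state to $\err$. All other letters leave its state
unchanged. A finite word is \emph{$k$-valid} if it does not lead $\aut{B}_k$ to
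$\err$, and \emph{valid} if it is $k$-valid for all~$k$. A strategy of Eve in
the simulation is \emph{successful} if, whatever Adam does, the path from
$(q_0,1)$ reaches an exit and is valid when it does so.

\begin{lemma}\label{lem:simulation}
Eve has a successful strategy if and only if $M$ accepts $w$.
\end{lemma}

\begin{proof}
To a valid path from $(q_0,1)$ to a vertex $(q,\ell)$, associate the
configuration with state $q$ and head position $\ell$ in which each cell $k$
holds the current state of $\aut{B}_k$. The path of length zero gives the
initial configuration. Consider the next declaration of Eve, when
$q\neq\qacc$. If she declares the content of cell $\ell$, then the transitions
on offer are exactly those that apply to the configuration. Each of them keeps
the path valid and updates the configuration as $M$ does. If she declares
another symbol, then $\aut{B}_\ell$ enters $\err$ on the following vertex and
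never leaves it.

A successful strategy therefore makes only truthful declarations on the paths
that it allows. With truthful declarations, the paths are valid, and the
remaining choices of Eve and Adam are exactly those of $\exists$ and $\forall$
in the computation of $M$ on $w$. So Eve has a successful strategy if and only
if $\exists$ can force $\qacc$.
\end{proof}

\paragraph*{Preference Relations}
Each player uses a copy of the following payoff function. The payoff of a word
$x\in V^\omega$ is
\begin{itemize}
\item $\infty$, if $x$ contains none of $s_0,\dots,s_n$;
\item $\quit$, if the first sink in $x$ is $s_0$;
\item $\pass_k$ or $\fail_k$, if the first sink in $x$ is $s_k$ with $k\ge1$,
depending on whether the prefix before it is $k$-valid or not.
\end{itemize}
Each of these $2n+2$ classes is recognized by a DBW with at most $|\Gamma|+3$
states. For $\pass_k$ and $\fail_k$, run $\aut{B}_k$ until the first sink, and
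then enter an accepting or a rejecting absorbing state. For $\quit$ and
$\infty$, it is enough to wait for the first sink.

Eve's preference relation is empty. Adam's consists of the pairs
\[
  \quit\R_{\mathrm{Adam}}\infty
  \qquad\text{and}\qquad
  \quit\R_{\mathrm{Adam}}\fail_k\quad(1\le k\le n).
\]
Both relations are strict partial orders. Both thresholds are $\quit$. Since
Eve's relation is empty, a profile meets the constraint if and only if Adam
quits at $v_0$. The whole instance is computable in polynomial time.

\paragraph*{Correctness of the Reduction}

\begin{proof}[Proof of Proposition~\ref{prop:hardness}]
Every profile is an equilibrium at every history $h\ne v_0$. Indeed, a
profitable deviation needs the outcome to have payoff $\quit$ and another play
to have a different payoff. But after the first move, either all continuations
have payoff $\quit$ or none has. So the SPEs of this game are its NEs.

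Consider a profile in which Adam quits. It is an NE if and only if Adam, by
starting the simulation against Eve's strategy, can obtain neither $\infty$ nor
any $\fail_k$. The first condition says that the simulation always reaches an
exit. As Adam chooses $k$ at the exit, the second says that the path is then
$k$-valid for every $k$. Together, they say that Eve's strategy is successful.
By Lemma~\ref{lem:simulation}, some SPE meets the constraint if and only if $M$
accepts~$w$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have reproved that the constrained SPE existence problem for RP games is
\exptime-complete, with hardness for two players. The upper bound rests on one
observation: each preference $p\R_i p'$ is respected as soon as one of two
claims is true, and these claims can be tested separately, each along single
plays. This uses the fact that the preference between plays is a finite union of
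products $L_p\times L_{p'}$. The argument therefore does not address general
$\omega$-automatic preferences, for which decidability is left open
in~\cite{BGMR26}. Nor have we revisited the \pspace-completeness result
of~\cite{BGMR26} for NEs with a fixed number of payoffs.

\begin{thebibliography}{99}

\bibitem{BRB21}
L.~Brice, J.-F.~Raskin, and M.~van den Bogaard.
Subgame-perfect equilibria in mean-payoff games.
In \emph{CONCUR 2021}. arXiv:2101.10685.

\bibitem{BFGR26}
V.~Bruy\`ere, E.~Filiot, C.~Grandmont, and J.-F.~Raskin.
An automata-based approach to games with $\omega$-automatic preferences.
arXiv:2602.08549, 2026.

\bibitem{BGMR26}
V.~Bruy\`ere, C.~Grandmont, N.~Meunier, and J.-F.~Raskin.
Subgame perfection in graph games with $\omega$-recognizable preference
relations. arXiv:2609.22906, 2026.

\bibitem{BGR25}
V.~Bruy\`ere, C.~Grandmont, and J.-F.~Raskin.
Games with $\omega$-automatic preference relations.
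In \emph{MFCS 2025}. arXiv:2503.04759.

\bibitem{CKS81}
A.~K.~Chandra, D.~C.~Kozen, and L.~J.~Stockmeyer.
Alternation. \emph{Journal of the ACM}, 28(1):114--133, 1981.

\bibitem{CDHR07}
K.~Chatterjee, L.~Doyen, T.~A.~Henzinger, and J.-F.~Raskin.
Algorithms for omega-regular games with imperfect information.
\emph{Logical Methods in Computer Science}, 3(3), 2007. arXiv:0706.2619.

\bibitem{GTW02}
E.~Gr\"adel, W.~Thomas, and T.~Wilke, editors.
\emph{Automata, Logics, and Infinite Games}. LNCS 2500, Springer, 2002.

\bibitem{GU08}
E.~Gr\"adel and M.~Ummels.
Solution concepts and algorithms for infinite multiplayer games.
In \emph{New Perspectives on Games and Interaction}. Amsterdam University Press,
2008.

\bibitem{Meunier16}
N.~Meunier. PhD thesis, Universit\'e de Mons, 2016. Cited after~\cite{BGMR26}.

\bibitem{MS95}
D.~E.~Muller and P.~E.~Schupp.
Simulating alternating tree automata by nondeterministic automata: New results
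and new proofs of the theorems of Rabin, McNaughton and Safra.
\emph{Theoretical Computer Science}, 141:69--107, 1995.

\bibitem{PP06}
N.~Piterman and A.~Pnueli.
Faster solutions of Rabin and Streett games.
In \emph{LICS 2006}, pages 275--284.

\bibitem{Ummels06}
M.~Ummels.
Rational behaviour and strategy construction in infinite multiplayer games.
In \emph{FSTTCS 2006}, LNCS 4337, Springer.

\end{thebibliography}

\appendix

\section{Constrained NE Existence Problem}
\label{app:ne}

The next statement is also due to~\cite{BGMR26}.

\begin{theorem}
For RP games, the constrained NE existence problem is \exptime-complete. The
lower bound holds with two players.
\end{theorem}

\begin{proof}
In the game of Section~\ref{sec:hardness}, NEs and SPEs coincide, which gives
the lower bound. For the upper bound, require $K'$ to be a cover in the first
round of the Prover game only. This adds one bit to the states. Given an NE that
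meets the constraint, the strategy $h\mapsto(\sigma(h),\True(h))$ from the proof
of Proposition~\ref{prop:correspondence} is legal and winning for the same
reasons. Conversely, that proof turns a winning strategy into a profile with
$K_0\subseteq K'(v_0)\subseteq\True(v_0)$, where $K'(v_0)$ is a cover. By
Lemma~\ref{lem:claims}, this profile is an NE that meets the constraint. The
game is solved as before.
\end{proof}

\section{Two Payoffs per Player}
\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two-payoffs}]
Membership follows from Proposition~\ref{prop:membership}. For hardness, keep
the simulation of Section~\ref{sec:hardness}, remove $v_0,s_0,\dots,s_n$, and
start in $(q_0,1)$. Add players $R_1,\dots,R_n$, called referees, vertices
$r_1,\dots,r_n$, and two sinks $\bot$ and $\top=r_{n+1}$. Each exit has the
single successor $r_1$. The vertex $r_k$, for $k\le n$, belongs to $R_k$ and has
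successors $r_{k+1}$ and $\bot$. The exits and the sinks belong to Eve.

Every player has payoffs $0$ and $1$, with the single preference $0\R 1$. Eve
gets $1$ exactly when $\top$ occurs, and Adam gets $1$ exactly when it does not.
Referee $R_k$ gets $0$ exactly when $\top$ occurs and the prefix before its
first occurrence is not $k$-valid. As before, each class is recognized by a DBW
with at most $|\Gamma|+3$ states. The threshold is $1$ for Eve and $0$ for the
others, so the constraint says that the outcome reaches $\top$. By
Lemma~\ref{lem:simulation}, it remains to show that some SPE meets the
constraint if and only if Eve has a successful strategy.

Take an SPE that meets the constraint. Adam gets $0$ and cannot improve, so
every play $\pi\in\Dev_{\mathrm{Adam}}((q_0,1))$ passes through an exit and
reaches $\top$. Let $h$ be the prefix of $\pi$ that ends in $r_k$. Adam has no
move after $h$, so $\pi$ is the outcome after $h$. If $h$ were not $k$-valid,
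then $R_k$ would get $0$ and would improve by moving to $\bot$. This holds for
each $k$, so Eve's strategy is successful.

Conversely, suppose that Eve has a successful strategy. Let each $R_k$ move to
$\bot$ exactly when the history is not $k$-valid. Then $R_k$ gets $1$ in every
subgame in which his move is still to come, and has no influence in the others.
With the referees' strategies fixed, Eve and Adam play a zero-sum reachability
game with target $\top$ on the tree of histories. The attractor
construction~\cite{GTW02} gives a set $W$ of histories, a strategy of Eve that
forces $\top$ from every history in $W$, and a strategy of Adam that avoids
$\top$ from every history outside $W$. With these two strategies, in each
subgame one of Eve and Adam gets $1$, and the other gets $0$ whatever he or she
does. The profile is therefore an SPE. A successful strategy forces $\top$
against these referees, so $(q_0,1)\in W$ and the constraint is met.
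\end{proof}

\end{document}
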